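\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\Hh}{\mathcal H}

\begin{document}
\title[The Skorokhod Nadaraya-Watson estimator without monotonicity]{The Critical Exponent of the Skorokhod Nadaraya-Watson Estimator in Fractional SDE with a Non-Monotone Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Comte and Marie estimate the drift $b$ of a scalar equation with additive fractional noise, of Hurst index $H>1/2$, by a Nadaraya-Watson estimator built on Skorokhod's integral. Their rates $T^{-\gamma}$, $\gamma<(1-H)/3$, are proved when $b'\leq -M<0$ on the whole line. We assume this inequality only outside a compact set. For a smooth drift with bounded derivatives and a compactly supported $C^2$ kernel, we find the supremum of the exponents of convergence in probability for each bandwidth $T^{-a}$, $0<a\leq 1$. It involves the tail index of the derivative of the flow, which is finite as soon as $b'$ is positive somewhere. We then construct single-well drifts, linear on an arbitrarily large interval, for which the attainable exponent is arbitrarily small and the bandwidth of Comte and Marie makes the estimator diverge. Among bandwidths $h\to0$ with $Th\geq1$, those giving consistency for all our drifts are exactly those with $h=T^{-o(1)}$.
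\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
Let $X=X_{x_0}$ solve
\begin{equation}\label{sde}
X(t)=x_0+\int_0^tb(X(s))ds+\sigma B(t),
\end{equation}
where $x_0\in\R$, $\sigma>0$, and the fractional Brownian motion $B$ has Hurst index $H\in(1/2,1)$. The value $b(x)$ is to be estimated from observations on $[0,T]$, as $T\to\infty$.

For a drift depending linearly on a parameter, Hu, Nualart and Zhou \cite{HNZ} study a least squares estimator involving Skorokhod's integral. Their main tool is a bound of order $T^H$ on this integral, proved for uniformly contractive drifts. On the nonparametric side, Saussereau \cite{Sau} studies kernel estimators based on fractional martingales, and Han and Zhang \cite{HZ} consider discrete observations. In \cite{CM}, Comte and Marie introduce
\begin{equation}\label{est}
\widehat b_{T,h}(x):=\frac{\int_0^T\varphi(X(s))\delta X(s)}{\int_0^T\varphi(X(s))ds},
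\qquad\varphi(y):=\frac1hK\Big(\frac{y-x}h\Big),
\end{equation}
and a version $\widehat b_{T,h,\varepsilon}(x)$ computed from the two paths $X_{x_0}$ and $X_{x_0+\varepsilon}$. Assuming that $b'\leq-M<0$ and that the normalized denominator converges, they obtain every rate $T^{-\gamma}$ with $\gamma<(1-H)/3$, for $h=T^{-(1-H)/3}$ and $\varepsilon=h^2$. Later, Comte and Marie \cite{CM2} and Marie \cite{Ma1,Ma2} turned to independent copies observed on a bounded interval. We know of no lower bound for (\ref{est}), and of no long-time result on it for a drift which increases somewhere.

This paper determines how far the rate and the assumption of \cite{CM} can be improved for these two estimators. The drift is smooth, and $b'\leq-M$ is required only outside a compact set. For a $C^2$ kernel, $h=T^{-a}$ with $0<a\leq1$, and $\varepsilon\leq h^2$, the supremum of the $\gamma$ for which the error is $o_\Pp(T^{-\gamma})$ equals
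\begin{equation}\label{gamma}
\gamma(a):=\min\Big\{ma,\ 1-H,\ 1-\frac1{\kappa\wedge2}-\theta a\Big\},
\qquad\theta:=\frac{3H-1}{2H}.
\end{equation}
Here $m$ is the order of the bias, and $\kappa\in(1,\infty]$ is the tail index of $\sup_t\partial_{x_0}X_{x_0}(t)$.

When $b'\leq0$, one has $\kappa=\infty$, and a bias of order two gives the best exponent $\min\{1-H,2H/(7H-1)\}$. When $b'$ is positive somewhere, $\kappa$ is finite and can be arbitrarily close to $1$. Because the noise has long memory, $\kappa$ does not change when a constant is added to $b$. So an increasing stretch of $b$ located far from $x$ and from the equilibrium can dictate the rate at $x$, and can make the estimator diverge (Corollary \ref{example}). These lower bounds concern the estimators of \cite{CM}; they are not minimax bounds.

The last term of (\ref{gamma}) has a simple origin. The numerator of (\ref{est}) is essentially the time integral of $\varphi'(X)$ against a weight built from the derivative of the flow. This weight resembles the solution of a random difference equation in the sense of Kesten \cite{Kes}, and it can reach about $T^{1/\kappa}$ before time $T$. Over a unit of time, the integral of $\varphi'(X)$ has size $h^{-\theta}$, the order found by Hu, Nualart and Xu \cite{HNX} for $B$ itself.

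Equation (\ref{sde}) without contraction has been studied by Hairer \cite{Hai} and by Li, Panloup and Sieber \cite{LPS}. Li and Sieber \cite{LS} prove exponential stability when the expansion of the drift is small, by treating part of the noise as an arbitrary forcing. Blessing Neam\c tu and Ghani Varzaneh \cite{BG} prove weak synchronization for large $\sigma$. We also freeze part of the noise, chosen so that a Markov chain remains, and we apply to this chain an argument in the manner of Hairer and Mattingly \cite{HM}. Our lower bound follows the coupling principle of Chatterjee \cite{Cha}: a perturbation of the path barely changes its law but moves the estimator a long way.

Section 2 recalls the expression of Skorokhod's integral and introduces $\kappa$. Section 3 contains the results on the estimators. The longer proofs are gathered in Section 4.

\medskip\noindent\textbf{Notations:}
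\begin{enumerate}
\item $\|\cdot\|_p$ is the norm of $L^p(\Omega)$ and $\|\cdot\|_{L^p}$ is that of $L^p(\R)$.
\item The positive constants $c,C$ may change from line to line. They do not depend on $T$, $h$, $\varepsilon$ or the time variables.
\item $\Hh$ is the Hilbert space of Wiener integrands of $B$, with scalar product $\langle\psi,\widetilde\psi\rangle_\Hh=\alpha_H\iint\psi(u)\widetilde\psi(v)|u-v|^{2H-2}dudv$, where $\alpha_H:=H(2H-1)$.
\end{enumerate}

\section{The Skorokhod integral and the tail index of the flow}
The following condition is in force throughout the paper.

\begin{assumption}\label{Ab}
The map $b$ is $C^\infty$, each of its derivatives of order at least one is bounded, and there are $M,R>0$ such that $b'(y)\leq-M$ for $|y|\geq R$.
\end{assumption}

We put $L:=\|b'\|_\infty$. Under Assumption \ref{Ab}, the law of $X(t)$ converges in total variation (\cite{Hai}; see \cite{LPS}, Proposition 2.2). Its limit has a positive $C^\infty$ density $f$ (\cite{LPS}, Theorem 1.1).

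\subsection{The Skorokhod integral}
For $v\leq u$, set
\[
J(v,u):=\exp\Big(\int_v^ub'(X(s))ds\Big),\qquad
A(u):=\alpha_H\sigma^2\int_0^uJ(v,u)(u-v)^{2H-2}dv,
\]
so that $J(0,t)=\partial_{x_0}X_{x_0}(t)$. By definition, $\delta X=b(X)dt+\sigma\delta B$, where $\delta$ is the divergence operator. Propositions 2.3 and 2.7 of \cite{CM}, which use no sign condition on $b'$, give
\begin{equation}\label{sko}
\int_s^t\varphi(X(u))\delta X(u)=\int_{X(s)}^{X(t)}\varphi(y)dy-\int_s^t\varphi'(X(u))A(u)du.
\end{equation}
The estimator $\widehat b_{T,h,\varepsilon}(x)$ is obtained from (\ref{est}) and (\ref{sko}) by replacing $J(v,u)$ with $D_\varepsilon(u)/D_\varepsilon(v)$, where $D_\varepsilon:=X_{x_0+\varepsilon}-X_{x_0}$. Both estimators are set to $0$ when the denominator vanishes.

\subsection{The tail index of the flow}
\begin{definition}
With $\pi(\rho):=\Pp(\sup_{t\geq0}J(0,t)>\rho)$, the lower and upper tail indices are
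\[
\kappa:=\liminf_{\rho\to\infty}\frac{-\log\pi(\rho)}{\log\rho},\qquad
\overline\kappa:=\limsup_{\rho\to\infty}\frac{-\log\pi(\rho)}{\log\rho}.
\]
\end{definition}
Thus $\kappa$ is the supremum of the $p$ such that $\sup_tJ(0,t)\in L^p(\Omega)$.

\begin{proposition}\label{index}
Under Assumption \ref{Ab}:
\begin{enumerate}
\item $\kappa>1$. The indices $\kappa$ and $\overline\kappa$ do not depend on $x_0$, and they are unchanged when $b$ is replaced by $b(\cdot-y_0)+c_0$ with $y_0,c_0\in\R$.
\item If $b'\leq0$, then $\kappa=\infty$. Otherwise $\overline\kappa<\infty$ for every $\sigma$, and $\overline\kappa\to1$ as $\sigma\to0$.
\end{enumerate}
\end{proposition}

\section{Rate of convergence of the Nadaraya-Watson estimator}
The points $x_0$ and $x$ are arbitrary and fixed.

\begin{assumption}\label{AK}
The kernel $K$ is $C^2$, is supported in $[-1,1]$ and has integral $1$; it may change sign. The parameters $h=h(T)$ and $\varepsilon=\varepsilon(T)$ are deterministic, with $h\to0$, $Th\geq1$ and $0<\varepsilon\leq h^2$.
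\end{assumption}

We write $\mathcal E_T$ for either of the errors $\widehat b_{T,h}(x)-b(x)$ and $\widehat b_{T,h,\varepsilon}(x)-b(x)$. The function
\[
\beta(h):=\int K(z)\big(b(x+hz)-b(x)\big)f(x+hz)dz
\]
is smooth and vanishes at $0$. Let $m\in\{1,2,\dots,\infty\}$ be the order of this zero. For an even nonnegative kernel, $m\geq2$, with equality if and only if $(b'f^2)'(x)\neq0$.

\subsection{Upper and lower bounds}
\begin{theorem}\label{bounds}
Under Assumptions \ref{Ab} and \ref{AK}:
\begin{enumerate}
\item For every $p\in(1,\kappa\wedge2)$,
\[
\mathcal E_T=(1+o_\Pp(1))\frac{\beta(h)}{f(x)}+\frac{\sigma B(T)}T+o_\Pp(T^{H-1})+O_\Pp(T^{1/p-1}h^{-\theta}).
\]
\item For every $p>\overline\kappa\wedge2$,
\[
T^{1-1/p}h^\theta|\mathcal E_T|\xrightarrow[T\to\infty]{\Pp}\infty.
\]
For every $p>\kappa\wedge2$, the same holds along a deterministic sequence $T_n\to\infty$.
\end{enumerate}
\end{theorem}

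\begin{theorem}\label{exact}
Under Assumptions \ref{Ab} and \ref{AK}, let $h=T^{-a}$ with $0<a\leq1$, and let $\gamma(a)$ be given by (\ref{gamma}). If $\gamma<\gamma(a)$, then $T^\gamma\mathcal E_T\to0$ in probability. If $\gamma>\gamma(a)$, then $T^\gamma|\mathcal E_T|\to\infty$ in probability along a deterministic sequence, and as $T\to\infty$ when $\kappa\geq2$.
\end{theorem}

\begin{proof}
The first claim follows from Theorem \ref{bounds}.(1) with $p$ close to $\kappa\wedge2$. If the last term of (\ref{gamma}) attains the minimum, the second claim is Theorem \ref{bounds}.(2). If not, choose $p$ so that the last remainder in Theorem \ref{bounds}.(1) is $o_\Pp(T^{-\gamma(a)})$. Then $T^{\gamma(a)}\mathcal E_T$ converges to a nonzero constant when $ma<1-H$, and in law to a Gaussian variable of variance $\sigma^2$ otherwise. Neither limit has an atom at $0$.
\end{proof}

We do not prove that $\kappa=\overline\kappa$, which would remove the subsequence. This affects neither the value of the critical exponent nor the corollaries below.

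For finite $m$, optimizing the bandwidth gives
\begin{equation}\label{best}
\max_a\gamma(a)=\min\Big\{1-H,\ \frac m{m+\theta}\Big(1-\frac1{\kappa\wedge2}\Big)\Big\}.
\end{equation}
Kernels with vanishing moments make $m$ arbitrarily large. So the supremum over kernels and over $a$ is $\min\{1-H,1-1/\kappa\}$, and it equals $1-H$ if and only if $\kappa\geq1/H$.

\subsection{Why monotonicity matters}
For the double-well drift $b(y)=2\tanh y-y$, the exponent (\ref{best}) tends to $0$ with $\sigma$, by Proposition \ref{index}. The same collapse occurs with a single well and any prescribed noise level.

\begin{corollary}\label{example}
Let $\sigma,\eta,R_0>0$. There is a drift satisfying Assumption \ref{Ab}, with
\[
b(y)=-y\ \text{ for }|y|\leq R_0,\qquad yb(y)\leq-y^2/2\ \text{ and }\ -2\leq b'(y)\leq\eta\ \text{ for all }y,
\]
such that for all $x_0,x$ and all $K,h,\varepsilon$ satisfying Assumption \ref{AK},
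\[
T^\eta h^\theta|\mathcal E_T|\xrightarrow[T\to\infty]{\Pp}\infty.
\]
In particular, if $\eta\leq\theta(1-H)/3$, then $|\mathcal E_T|\to\infty$ in probability for $h=T^{-(1-H)/3}$.
\end{corollary}

\begin{proof}
Take $\Psi_0\in C_c^\infty(\R)$ with $-1\leq\Psi_0'\leq1+\eta$ and $\max\Psi_0'>1$, and put $b_\lambda(y):=-y+\lambda\Psi_0(y/\lambda)$. If $X$ has coefficients $(b_\lambda,\sigma)$, then $X/\lambda$ has coefficients $(b_1,\sigma/\lambda)$ and the same $J$. By Proposition \ref{index}.(2), we can fix $\lambda$ so large that $\overline\kappa<1+\eta$. By Proposition \ref{index}.(1), this inequality persists for
\[
b(y):=b_\lambda(y-y_0)-y_0=-y+\lambda\Psi_0((y-y_0)/\lambda).
\]
For large $y_0$, this drift has the stated shape. Apply Theorem \ref{bounds}.(2) with $p=1+\eta$.
\end{proof}

\begin{corollary}
Under Assumption \ref{AK}, one has $\mathcal E_T\to0$ in probability for every drift satisfying Assumption \ref{Ab} if and only if $\log(1/h)=o(\log T)$.
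\end{corollary}

\begin{proof}
Since $\kappa>1$, sufficiency follows from Theorem \ref{bounds}.(1). If the condition fails, then $h\leq T^{-a}$ along a sequence for some $a>0$, and Corollary \ref{example} applies with $\eta=\theta a$.
\end{proof}

\subsection{Special case of a nonincreasing drift}
If $b'\leq0$ and $m=2$, then (\ref{best}) equals
\[
\min\Big\{1-H,\ \frac{2H}{7H-1}\Big\},
\]
to be compared with $(1-H)/3$ in \cite{CM}. It is attained at $a=H/(7H-1)$, and it tends to the classical value $2/5$ as $H\to1/2$. When $H>(3+\sqrt2)/7$, this bandwidth gives $T^{1-H}\mathcal E_T\to\mathcal N(0,\sigma^2)$ in law, by Theorem \ref{bounds}.(1).

\section{Proofs}
We extend $B$ to the whole line. All statements depend only on its law, so we may realize it in several ways.

\subsection{Preliminary lemmas}
For $y>y'$, one has $b(y)-b(y')\leq C-M(y-y')$. So two solutions with the same noise satisfy
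\begin{equation}\label{far}
|X(t)-\widetilde X(t)|\leq e^{-M(t-s)}|X(s)-\widetilde X(s)|+C,\qquad s\leq t.
\end{equation}
The Gaussian process $O(t):=\sigma\int_0^te^{s-t}dB(s)$ has bounded variance, and $|X-O|'\leq-M|X-O|+C(1+|O|)$ almost everywhere. Gronwall's and Minkowski's inequalities give, uniformly for bounded $x_0$,
\begin{equation}\label{tails}
\sup_t\|X(t)\|_q\leq C\sqrt q\quad(q\geq1),\qquad\text{hence}\qquad\sup_t\Pp(|X(t)|>y)\leq Ce^{-cy^2}.
\end{equation}
With self-similarity and Fernique's theorem, this yields, for $t\geq0$ and $\tau\leq1$,
\begin{equation}\label{holder}
\Big\|\sup_{t\leq v<u\leq t+2\tau}\frac{|X(u)-X(v)|}{((u-v)/\tau)^{1/2}}\Big\|_q\leq C_q\tau^H.
\end{equation}
Differentiating $A(u)=\alpha_H\sigma^2\int_0^uJ(u-w,u)w^{2H-2}dw$ gives $|A'(u)|\leq CJ(0,u)u^{2H-2}+2LA(u)$. For $u\geq1$, restricting this integral to $[0,1]$ gives $A(u)\geq c$, and restricting it to $[u-1,u]$ gives $A(u)\geq cJ(0,u)u^{2H-2}$. Therefore
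\begin{equation}\label{A}
A\geq c\ \text{ and }\ |A'|\leq CA\ \text{ on }[1,\infty),\qquad|A'(u)|\leq Cu^{2H-2}\ \text{ on }(0,1].
\end{equation}

For a function $\chi$ on $\R$, put
\[
[\chi]^2:=\iint_{\R^2}\frac{|\chi(u)-\chi(v)|^2}{|u-v|^{2H}}dudv=c\int|z|^{2H-1}|\widehat\chi(z)|^2dz.
\]
Since $\|\psi\|_\Hh^2=c\int|z|^{1-2H}|\widehat\psi(z)|^2dz$, we have
\begin{equation}\label{dual}
\Big|\int\psi\chi\Big|\leq C\|\psi\|_\Hh[\chi].
\end{equation}
The first lemma is a standard consequence of Girsanov's theorem.

\begin{lemma}\label{girsanov}
Let $\chi$ be progressively measurable with respect to $B$, with bounded paths vanishing outside a compact interval of $\R_+$, and with $[\chi]<\infty$. Put $B^\chi:=B+\sigma^{-1}\int_0^\cdot\chi$. For every Borel set of paths $E$, every $y>0$ and every $q>1$,
\begin{align*}
|\Pp(B^\chi\in E)-\Pp(B\in E)|&\leq C\sqrt y+\Pp([\chi]^2>y),\\
\Pp(B^\chi\in E)&\leq e^{C_qy}\Pp(B\in E)^{1/q}+\Pp([\chi]^2>y).
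\end{align*}
The constants depend only on $H$, $\sigma$ and $q$.
\end{lemma}

\begin{proof}
Use the Mandelbrot-Van Ness representation
\begin{equation}\label{mvn}
B(t)=c_H\int_\R\big((t-r)_+^{H-1/2}-(-r)_+^{H-1/2}\big)dW(r).
\end{equation}
Then $B^\chi$ corresponds to $W+\int_0^\cdot\zeta$, where $\zeta$ is a constant multiple of the left-sided fractional derivative of order $H-1/2$ of $\chi$. This process is adapted, and $\int\zeta^2=C[\chi]^2$ by Plancherel's theorem. Stop $\zeta$ when $\int_0^t\zeta^2$ reaches $Cy$, which changes nothing on $\{[\chi]^2\leq y\}$. By Girsanov's theorem, the shifted process is a Brownian motion under a probability $\mathbb Q$ such that $\E\log(d\Pp/d\mathbb Q)\leq Cy$ and $\|d\Pp/d\mathbb Q\|_{L^{q/(q-1)}(\mathbb Q)}\leq e^{C_qy}$. Pinsker's and H\"older's inequalities conclude.
\end{proof}

Next, we extract an i.i.d. sequence from the noise.

\begin{lemma}\label{split}
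One can realize $B$ so that
\[
\sigma B(t)=Z(t)+\int_0^t\xi_{\lfloor u\rfloor}du,\qquad t\in\R,
\]
where the $\xi_k$ are i.i.d. nondegenerate centered Gaussian variables, and $Z$ is an independent continuous centered Gaussian process whose Wiener integrals satisfy
\[
\tfrac12\sigma^2\|\psi\|_\Hh^2\leq\E Z(\psi)^2\leq\sigma^2\|\psi\|_\Hh^2.
\]
\end{lemma}

\begin{proof}
Since $1<2H<2$, the integral $\int_0^1\int_{\R\setminus[0,1]}|u-v|^{-2H}dvdu$ is finite. Hence $[\sum a_k\mathbf 1_{[k,k+1)}]^2\leq C\sum a_k^2$, and (\ref{dual}) gives $\sum_k(\int_k^{k+1}\psi)^2\leq C\|\psi\|_\Hh^2$. For small $s_0>0$, the quadratic form $\sigma^2\|\psi\|_\Hh^2-s_0^2\sum_k(\int_k^{k+1}\psi)^2$ thus satisfies the stated bounds. Take it as the variance of $Z(\psi)$, and give $\xi_k$ the variance $s_0^2$. Kolmogorov's criterion provides a continuous version of $Z$.
\end{proof}

Let $\F_k:=\sigma(Z,\xi_j:j<k)$. Given $Z$, the solution has the Markov property at integer times. We write $\Pp^Z_{k,y}$ and $\E^Z_{k,y}$ for its conditional law and expectation when it starts from $y$ at the integer time $k$.

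\begin{lemma}\label{quenched}
The following bounds hold with constants independent of $Z$, $k$ and $y$. In (1) and (2), they may depend on the given numbers $q>1$ and $D>0$.
\begin{enumerate}
\item For $t\in[k+1,k+2]$, $X(t)$ has a density $\mathsf p(y,\cdot)$ under $\Pp^Z_{k,y}$, with $\mathsf p+|\partial_y\mathsf p|\leq C$ and $\mathsf p(y,z)\leq C\mathsf p(y,z')^{1/q}$ for $|z-z'|\leq D$.
\item If $|y-y'|\leq D$ and the event $E$ concerns the path after time $k+1$, then $\Pp^Z_{k,y}(E)\leq C\Pp^Z_{k,y'}(E)^{1/q}$.
\item If $F$ is a function of $Z$ and of the path after an integer time $n\geq k+1$, then
\[
|\E^Z_{k,y}F-\E^Z_{k,y'}F|\leq Ce^{-c(n-k)}\|F\|_\infty|y-y'|.
\]
Moreover, $\E^Z_{k,y}J(k,t)\leq Ce^{-c(t-k)}$ for $t\geq k$.
\item For $g\in C_c^1(\R)$, $u\geq1$ and $0\leq v\leq u$,
\[
|\E(g'(X(u))J(v,u)|Z)|\leq Ce^{-c(u-v)}\|g\|_{L^1},\qquad
\Big|\E g(X(u))-\int gf\Big|\leq Ce^{-cu}\|g\|_{L^1}.
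\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{(1) and (2).} Freeze $Z$ and $\xi_{k+1}$, and write $X(t)=\Theta(y,\xi_k)$. Both $\partial_y\Theta=J(k,t)$ and $\partial_\xi\Theta=\int_k^{k+1}J(v,t)dv$ lie in $[e^{-2L},e^{2L}]$. The second derivatives of $\Theta$ are bounded in terms of $L$ and $\|b''\|_\infty$. Let $\Xi(y,\cdot)$ be the inverse of $\Theta(y,\cdot)$, and let $\nu$ be the density of $\xi_k$. The density of $X(t)$ is $\mathsf p=\nu(\Xi)\partial_z\Xi$, so
\begin{equation}\label{dp}
\mathsf p+|\partial_y\mathsf p|\leq C(1+|\Xi|)\nu(\Xi).
\end{equation}
Since $\Xi$ is Lipschitz and $\nu$ is Gaussian,
\[
\mathsf p(y,z)\leq Ce^{C|\Xi(y',z')|}\mathsf p(y',z')\qquad\text{for }|y-y'|,|z-z'|\leq D.
\]
Now $e^{C|\xi|}\nu(\xi)\leq C\nu(\xi)^{1/q}$, so (1) follows by averaging over $\xi_{k+1}$ with Jensen's inequality. Taking $t=k+1$ and $z=z'$, H\"older's inequality gives (2).

\emph{(3).} Fix $\lambda\in(e^{-M},1)$. We couple one step of two chains at distance $d=|y-y'|$, and call $d_1$ their distance after the step. By (\ref{far}), there is $D\geq1$ such that using the same $\xi_k$ gives $d_1\leq\lambda d$ when $d>D$ or $d=0$.

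For $0<d\leq D$, use a maximal coupling. By (2), $\Pp(d_1>0)\leq1-c_1$ for some $c_1>0$. By (\ref{dp}),
\[
\Pp(d_1>0)+\E d_1\leq\int(1+|z-\Theta(y,0)|)\,|\mathsf p(y,z)-\mathsf p(y',z)|dz\leq C_1d.
\]
Put $V(d):=\mathbf 1_{d>0}+c_2d$, with $c_2:=c_1/(2C_1D)$. Then $\E V(d_1)\leq1-c_1/2$ for $0<d\leq D$, while
\[
V(d_1)\leq\frac{1+c_2\lambda D}{1+c_2D}V(d)\qquad\text{for }d>D.
\]
So each step contracts $\E V$ by a fixed factor smaller than $1$. In all cases, the first step also gives $\E V(d_1)\leq Cd$. The expectation of $V$ at time $n$ is therefore at most $Ce^{-c(n-k)}|y-y'|$. This proves the first claim, and also that $y\mapsto\E^Z_{k,y}X(n)$ is Lipschitz with constant $Ce^{-c(n-k)}$. The derivative of this map is $\E^Z_{k,y}J(k,n)$, which proves the second claim.

\emph{(4).} For $u\geq k+1$,
\begin{equation}\label{smooth}
|\partial_y\E^Z_{k,y}g(X(u))|\leq Ce^{-c(u-k)}\|g\|_{L^1}.
\end{equation}
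Indeed, this follows from (1) if $u\leq k+2$. Otherwise, apply (3) to $\E(g(X(u))|\F_{\lfloor u\rfloor-1})$, which is bounded by $C\|g\|_{L^1}$.

If $u\geq\lceil v\rceil+1$, the first bound in (4) follows by conditioning on $\F_{\lceil v\rceil}$ and using (\ref{smooth}). Otherwise $u-v<2$. Take $k=\lfloor u\rfloor-1$, write $g'(X(u))=\partial_\xi(g\circ\Theta)/\partial_\xi\Theta$, and integrate by parts in $\xi_k$. As $J(v,u)$ and its derivative in $\xi_k$ are bounded, the result is at most $C\int|g(\Theta)|(1+|\xi|)\nu(\xi)d\xi\leq C\|g\|_{L^1}$.

Finally, $X(u+s)$ has the law of the value at time $u$ of the solution started from $x_0$ at time $-s$. The value of that solution at time $0$ is $\F_0$-measurable. So (\ref{smooth}) and (\ref{tails}) give $|\E g(X(u+s))-\E g(X(u))|\leq Ce^{-cu}\|g\|_{L^1}$. Let $s\to\infty$.
\end{proof}

Since $J$ varies by a factor at most $e^L$ in unit time, Lemma \ref{quenched}.(3) gives
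\begin{equation}\label{J1}
\E\Big(\sup_{u\geq v+t}J(v,u)\Big|\F_{\lceil v\rceil}\Big)\leq Ce^{-ct},\qquad v,t\geq0.
\end{equation}

\subsection{Proof of Proposition \ref{index}}
Put $S_k:=\sup_{t\geq k}J(k,t)$. Let $\pi_{y,k}(\rho)$ be the probability that $S_k>\rho$ when the initial condition is $y$.

\begin{lemma}\label{transfer}
Let $q>1$. For large $\rho$, uniformly in $k,k'\in\mathbb N$ and in $y,y'$ in a bounded set,
\[
\pi_{y,k}(\rho^q)\leq C\pi_{y',k'}(\rho)^{1/q}+Ce^{-c\log^2\rho}.
\]
\end{lemma}

\begin{proof}
By stationarity of the increments, the two probabilities are tails of $S_0$ for the solutions started from $y$ at time $-k$ and from $y'$ at time $-k'$. By (\ref{tails}), their distance at time $0$ is at most $\log\rho$, except on an event of probability at most $Ce^{-c\log^2\rho}$. By (\ref{far}), their distance at time $n:=\lceil M^{-1}\log\log\rho\rceil$ is then at most $C$. For each of them, $e^{-L(n+1)}\leq S_0/S_{n+1}\leq e^{L(n+1)}$. Given $\F_n$, apply Lemma \ref{quenched}.(2) to the event $\{S_{n+1}>\rho^qe^{-L(n+1)}\}$, and then use Jensen's inequality. This suffices because $\rho^qe^{-2L(n+1)}\geq\rho$ for large $\rho$.
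\end{proof}

\emph{Proof of (1).} By (\ref{J1}) and the bound $J(0,t)\leq e^{Lt}$, we have $\E J(0,t)^p\leq Ce^{((p-1)L-c)t}$ for $p>1$. Summing over the integers shows that $\kappa\geq1+c/L$. Letting $q\to1$ in Lemma \ref{transfer} shows that the indices do not depend on $x_0$. They are thus invariant under translations of the argument of $b$.

Let $\widetilde\pi$ be the tail associated with $b+c_0$. On $[0,t]$, the solution with this drift is the solution of (\ref{sde}) driven by $B^\chi$, where $\chi=c_0\mathbf 1_{[0,t]}$ and $[\chi]^2\leq Ct^{2-2H}$. By Lemma \ref{girsanov}, and by (\ref{J1}) for $b+c_0$,
\[
\widetilde\pi(\rho)\leq\exp(C_qt^{2-2H})\pi(\rho)^{1/q}+Ce^{-ct},\qquad\rho\geq1.
\]
Take $t=(\log\rho)^s$ with $1<s<1/(2-2H)$, which is possible since $H>1/2$. The first factor is $\rho^{o(1)}$, and the last term decays faster than every power of $\rho$. Letting $q\to1$ and exchanging the two drifts proves the invariance.

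\emph{Proof of (2).} If $b'\leq0$, then $J\leq1$. Otherwise, by (1), we may assume that $b(0)=0<b'(0)$. Choose $d>0$ such that $0<\mu\leq b'\leq\mu'$ on $[-d,d]$, and $d'>0$ such that $2d'(1+(1-e^{-\mu})^{-1})<d/2$. Consider
\[
E_n:=\bigcap_{k=0}^{n-1}\Big\{\sigma\sup_{u\in[k,k+1]}|B(u)-B(k)|\leq d'\Big\}.
\]
Symmetric convex sets are positively correlated under a centered Gaussian measure (Royen \cite{Roy}). Hence $\Pp(E_n)\geq P_\sigma^n$, where $P_\sigma:=\Pp(E_1)$ is positive and tends to $1$ as $\sigma\to0$.

On $E_n$, a solution with $|X(n)|\leq d/2$ stays in $[-d,d]$ on $[0,n]$. Indeed, suppose that it does so on $[s,n]$. There $b(X(u))=\mu(u)X(u)$ with $\mu(u)\in[\mu,\mu']$, and
\[
X(s)=e^{-\int_s^n\mu(r)dr}X(n)-\sigma\int_s^ne^{-\int_s^u\mu(r)dr}dB(u).
\]
Cut the last integral at the integers. Since the integrand decreases, each piece contributes at most $2d'$ times the value of the integrand at its left end. So $|X(s)|<d$, and the claim follows by continuity.

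On $E_n$, the preimage of $[-d/2,d/2]$ under the diffeomorphism $y\mapsto X_y(n)$ is therefore a subinterval of $[-d,d]$ on which the derivative lies in $[e^{\mu n},e^{\mu'n}]$. Its length is at least $de^{-\mu'n}$. By Fubini's theorem,
\[
\int_{-d}^d\pi_{y,0}(e^{\mu n}/2)dy\geq de^{-\mu'n}P_\sigma^n\qquad\text{for every }n.
\]
Lemma \ref{transfer} and the monotonicity of $\pi$ give $\overline\kappa\leq(\mu'-\log P_\sigma)/\mu<\infty$. Let $\sigma\to0$, and then $d\to0$ with $\mu'/\mu\to1$. \qed

\medskip
For $p<p'<\kappa$, Lemma \ref{transfer} also gives $\sup_k\|S_k\|_{p'}<\infty$. Interpolating with (\ref{J1}), we obtain
\begin{equation}\label{Jp}
\|J(v,u)\|_p\leq Ce^{-c(u-v)}\quad\text{and}\quad\sup_u\|A(u)\|_p<\infty\qquad(1\leq p<\kappa).
\end{equation}

\subsection{Proof of Theorem \ref{bounds}.(1) for $\widehat b_{T,h}$}
We first bound integrals over a unit of time. For the use of the John-Nirenberg inequality in such estimates, see L\^e \cite{Le}.

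\begin{lemma}\label{local}
For $n\in\mathbb N$, $t\in[n,n+1]$, $g\in C_c(\R)$, $h\leq1$, $q\geq1$ and $1\leq p<\kappa$,
\[
\Big\|\int_n^tg(X)du\Big\|_q\leq C_q\|g\|_{L^1},\quad
\Big\|\int_n^t\varphi'(X)du\Big\|_q\leq C_qh^{-\theta},\quad
\Big\|\int_n^t\varphi'(X)A\,du\Big\|_p\leq Ch^{-\theta}.
\]
\end{lemma}

\begin{proof}
Use (\ref{mvn}), and let $\E_s$ be the conditional expectation given the past of $W$ at time $s$. Put $Y(u):=X(n)+\sigma(B(u)-B(n))$. Let $(\phi,\Lambda)$ be either $(g,\|g\|_{L^1})$ or $(\varphi',h^{-\theta})$. We claim that
\begin{equation}\label{bmo}
\E_s\Big(\int_s^t\phi(Y(u))du\Big)^2\leq C\Lambda^2,\qquad n\leq s\leq t.
\end{equation}
For $n\leq r<u$, the variable $Y(u)-\E_rY(u)$ is independent of the past at time $r$. It has a centered Gaussian density $\mathsf g_{u-r}$ of variance $c(u-r)^{2H}$. So $\E_r|g(Y(u))|\leq C(u-r)^{-H}\|g\|_{L^1}$, and using this twice proves (\ref{bmo}) for $g$.

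For $\varphi'$, the Clark-Ocone formula gives
\begin{align*}
\int_s^t\varphi'(Y(u))du={}&\int_s^t(\varphi'*\mathsf g_{u-s})(\E_sY(u))du\\
&+c\int_s^t\int_r^t(u-r)^{H-1/2}(\varphi''*\mathsf g_{u-r})(\E_rY(u))\,du\,dW(r).
\end{align*}
Putting the derivatives on one factor or the other,
\[
\|\varphi'*\mathsf g_w\|_\infty\leq C(h+w^H)^{-2},\qquad\|\varphi''*\mathsf g_w\|_{L^2}\leq C(h+w^H)^{-5/2}.
\]
The first term is thus bounded by $Ch^{1/H-2}\leq Ch^{-\theta}$. Given the past at time $s$, $\E_rY(u)$ is Gaussian with variance at least $c(r-s)^{2H}$. By It\^o's isometry and Minkowski's inequality, the conditional second moment of the second term is at most
\[
C\int_s^t(r-s)^{-H}dr\,\Big(\int_0^\infty w^{H-1/2}(h+w^H)^{-5/2}dw\Big)^2\leq Ch^{-2\theta}.
\]
This proves (\ref{bmo}).

View $\Gamma(B):=\int_n^t\phi(Y(u))du$ as a functional of $B$. By (\ref{bmo}), the continuous martingale $(\E_s\Gamma(B))_{s\in[n,t]}$ has initial value and BMO norm bounded by $C\Lambda$; the bound extends to stopping times by discretization. The John-Nirenberg inequality (\cite{Kaz}, Chapter 2) gives $\Pp(|\Gamma(B)|>y\Lambda)\leq Ce^{-cy}$.

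Now take $\chi:=b(X)\mathbf 1_{[n,n+1]}$. Then $\Gamma(B^\chi)=\int_n^t\phi(X(u))du$. By (\ref{tails}) and (\ref{holder}), each moment of $[\chi]$ is bounded uniformly in $n$. For small $c'>0$, Lemma \ref{girsanov} yields
\[
\Pp(|\Gamma(B^\chi)|>y\Lambda)\leq Ce^{-cy}+\Pp([\chi]^2>c'y).
\]
This proves the first two bounds. The third follows from the second by integration by parts, using (\ref{A}), (\ref{Jp}) and H\"older's inequality.
\end{proof}

The next two lemmas control the fluctuations due to the $\xi_k$ and to $Z$ respectively. For $g\in C_c^1(\R)$ and $T\geq2$, put
\[
U:=\int_1^T\varphi'(X(u))A(u)du,\qquad V_g:=\int_1^Tg(X(u))du.
\]

\begin{lemma}\label{mart}
For $1<p<\kappa\wedge2$ and $1/T\leq h\leq1$,
\[
\|V_g-\E(V_g|Z)\|_2\leq CT^{1/2}\|g\|_{L^1},\qquad\|U-\E(U|Z)\|_p\leq CT^{1/p}h^{-\theta}\log T.
\]
\end{lemma}

\begin{proof}
Let $\Delta_k:=\E(\cdot|\F_{k+1})-\E(\cdot|\F_k)$. Then $U-\E(U|Z)=\sum_{0\leq k<T}\Delta_kU$, and likewise for $V_g$. Times $u\leq k$ do not contribute to $\Delta_k$. As $X(k+1)$ is Lipschitz in $\xi_k$, Lemma \ref{quenched}.(3) gives
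\begin{equation}\label{Delta}
\|\Delta_kF\|_2\leq Ce^{-c(n-k)}\|F\|_\infty
\end{equation}
for every function $F$ of $(Z,X(n))$ with $n\geq k+1$.

Let $u\geq k+2$. Conditioning on $\F_{\lfloor u\rfloor-1}$ and using (\ref{Delta}), we get $\|\Delta_kg(X(u))\|_2\leq Ce^{-c(u-k)}\|g\|_{L^1}$. Lemma \ref{local} handles the times in $[k,k+2]$, so $\|\Delta_kV_g\|_2\leq C\|g\|_{L^1}$.

Still for $u\geq k+2$, and for $v\leq u$,
\[
\|\Delta_k(\varphi'(X(u))J(v,u))\|_p\leq Ch^{-2}e^{-c(u-\min(v,k))}.
\]
For $v<k+1$, this follows from (\ref{Jp}). For $v\geq k+1$, apply (\ref{Delta}) to the conditional expectation given $\F_{\lfloor v\rfloor}$, which is bounded by $Ch^{-2}e^{-c(u-v)}$. Integrating in $v$ gives $\|\Delta_k(\varphi'(X(u))A(u))\|_p\leq Ch^{-2}e^{-c(u-k)}$. Since $h\geq1/T$, the times $u\geq k+C_1\log T$ contribute $O(1)$ if $C_1$ is large. Each remaining unit interval contributes at most $Ch^{-\theta}$, by Lemma \ref{local}. Thus $\|\Delta_kU\|_p\leq Ch^{-\theta}\log T$.

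Both claims now follow from the inequality $\E|\sum d_k|^p\leq C\sum\E|d_k|^p$, valid for martingale differences when $1<p\leq2$.
\end{proof}

\begin{lemma}\label{Zpart}
Let $w(u):=\E(g(X(u))|Z)\mathbf 1_{[1,T]}(u)$ and $\overline w:=\E w$. Uniformly in $g$,
\begin{align*}
\|\E(V_g|Z)-\E V_g\|_2&\leq CT^H\|g\|_{L^1},\\
\Big\|\E\Big(\sigma\int_1^Tg(X)\delta B\Big|Z\Big)-Z(\overline w)\Big\|_2&\leq o(T^H)\|g\|_{L^1}.
\end{align*}
\end{lemma}

\begin{proof}
Let $\mathbf D$ and $\delta^Z$ be the Malliavin derivative and the divergence for $Z$. By Lemma \ref{split}, the underlying Hilbert space is $\Hh$ with an equivalent norm. For $u\in[1,T]$,
\[
\mathbf D_vw(u)=\E(g'(X(u))J(v,u)|Z)\mathbf 1_{[0,u]}(v).
\]
By Lemma \ref{quenched}.(4), this is bounded by $Ce^{-c|u-v|}\|g\|_{L^1}$. Hence $|\mathbf D_v\E(V_g|Z)|\leq C\|g\|_{L^1}\mathbf 1_{[0,T]}(v)$, and the Gaussian Poincar\'e inequality gives the first claim.

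For $\psi\in\mathbb D^{1,2}(\Hh)$, one has $\E(\sigma\delta(\psi)|Z)=\delta^Z(\E(\psi|Z))$. By density, it suffices to check this for $\psi=F\psi_0$, where $F$ is a smooth function of $\sigma B(\psi_1),\dots,\sigma B(\psi_n)$ and the $\psi_i$ are deterministic. In that case
\[
\sigma\delta(\psi)=F\,\sigma B(\psi_0)-\sum_i\partial_iF\,\mathrm{cov}(\sigma B(\psi_i),\sigma B(\psi_0)).
\]
Split $\sigma B(\psi_0)$ and the covariances into their $Z$ and $\xi$ parts. Given $Z$, the $\xi$ parts have total mean zero by Gaussian integration by parts, and the $Z$ parts average to $\delta^Z(\E(F|Z)\psi_0)$.

The variable in the second claim is therefore $\delta^Z(w-\overline w)$. By the $L^2$ bound on the divergence (\cite{Nua}, Proposition 1.3.1) and Poincar\'e's inequality, its second moment is at most
\[
C\E\|\mathbf Dw\|_{\Hh\otimes\Hh}^2\leq C\|g\|_{L^1}^2\int_0^T\!\!\int_0^T|u-u'|^{2H-2}(1+|u-u'|)^{2H-2}dudu'.
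\]
The double integral is $o(T^{2H})$.
\end{proof}

Lemmas \ref{quenched}.(4), \ref{local}, \ref{mart} and \ref{Zpart} give
\begin{equation}\label{lln}
\Big\|\int_0^Tg(X(u))du-T\int gf\Big\|_2\leq CT^H\|g\|_{L^1}.
\end{equation}
Taking $g=\varphi$, the denominator of (\ref{est}) is $T(f(x)+o_\Pp(1))$, so no separate assumption on it is needed. Thus, with probability tending to $1$,
\begin{equation}\label{ratio}
\widehat b_{T,h}(x)-b(x)=\frac{N_T}{T(f(x)+o_\Pp(1))},\quad
N_T:=\int_0^T\varphi(X)\delta X-b(x)\int_0^T\varphi(X)du.
\end{equation}
Taking $g=(b-b(x))\varphi$, whose $L^1$ norm is $O(h)$, we get
\begin{equation}\label{N}
N_T=T\beta(h)+\sigma\int_0^T\varphi(X)\delta B+o_\Pp(T^H).
\end{equation}
By (\ref{sko}) and Lemma \ref{local}, the part of this integral over $[0,1]$ is $O_\Pp(h^{-\theta})$. The remaining part is
\[
\Sigma:=\sigma\int_1^T\varphi(X)\delta B=\int_{X(1)}^{X(T)}\varphi(y)dy-V_{b\varphi}-U.
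\]
Its first term is bounded. Lemma \ref{mart}, used with a slightly larger $p$ to absorb the logarithm, gives $\Sigma-\E(\Sigma|Z)=O_\Pp(T^{1/p}h^{-\theta})$. Lemma \ref{Zpart} with $g=\varphi$ gives $\E(\Sigma|Z)=Z(\overline w)+o_\Pp(T^H)$. Finally, $|\overline w(u)-f(x)|\leq C(h+e^{-cu})$ on $[0,T]$, and $Z(T)=\sigma B(T)+O_\Pp(T^{1/2})$. Hence $Z(\overline w)=f(x)\sigma B(T)+o_\Pp(T^H)$. Substituting in (\ref{N}) and (\ref{ratio}) ends the proof. \qed

\subsection{Proof of Theorem \ref{bounds}.(2) for $\widehat b_{T,h}$}
A nonzero compactly supported function is not concave, so $K''\geq c>0$ on some interval $[z_0-4d,z_0+4d]$. Put $I_j:=x+h[z_0-jd,z_0+jd]$ for $1\leq j\leq4$. Then $\varphi''\geq ch^{-3}$ on $I_4$.

We first show that visits to $I_1$ with a large weight prevent $N_T$ from concentrating. In this lemma, $T$ may tend to infinity along a sequence.

\begin{lemma}\label{anti}
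Let $r=r(T)\geq c$ and $s=s(T)\geq1$ be deterministic. Assume that the event
\[
\Omega_0:=\big\{\mathrm{Leb}\{u\in[1,T-1]:X(u)\in I_1,\ A(u)\geq r\}\geq hs\big\}
\]
has probability tending to $1$. Then, for every $\eta>0$,
\[
\sup_{y\in\R}\Pp\big(|N_T-y|\leq T^{-4\eta}r\sqrt s\,h^{-\theta}\big)\to0.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the perturbation.} Put
\[
\tau:=T^{-\eta}h^{1/H},\qquad n:=\lfloor hs/\tau\rfloor\geq1,\qquad\alpha:=T^{-\eta}\tau^Hn^{-1/2},\qquad\Lambda:=n\tau\alpha r,
\]
and $t_i:=1+i\tau$ for $i\geq0$. Select the first $n$ indices $i$ such that $t_i\leq T-1$, $X(t_i)\in I_2$ and $A(t_i)\geq r/2$, or all of them if there are fewer. Fix a nonzero $\Psi\in C_c^\infty((0,1))$ with values in $[0,1]$, and set
\[
G(u):=\alpha\sum_{i\text{ selected}}\frac r{A(t_i)}\Psi\Big(\frac{u-t_i}\tau\Big),\qquad X^\lambda:=X+\lambda G,\quad\lambda\in[0,1].
\]
The process $G$ is adapted to $B$, and $0\leq G\leq2\alpha\leq2T^{-\eta}h$. By (\ref{A}), $\int GA\leq C\Lambda$.

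With $F(t):=1+\int_t^TJ(t,u)du$ and a small $c_0>0$, consider
\begin{align*}
\Omega_1&:=\{|X(u)-X(v)|\leq dh(|u-v|/\tau)^{1/2}\text{ for }u,v\in[0,T],\ |u-v|\leq\tau\},\\
\Omega_2&:=\{J(v,u)\leq T^2e^{-c_0(u-v)}\text{ for }0\leq v\leq u\leq T\},\\
\Omega_3&:=\{\textstyle\int GAF\leq h^{-1/2}\Lambda\}.
\end{align*}
By (\ref{holder}), $\Pp(\Omega_1^c)\leq C_q(T/\tau)T^{-\eta Hq}$, which tends to $0$ for large $q$ because $h\geq1/T$. By (\ref{J1}) and a union bound over pairs of integers, $\Pp(\Omega_2^c)\leq C/T$. Since $G(t)A(t)$ is $\F_{\lceil t\rceil}$-measurable, (\ref{J1}) also gives $\E\int GAF\leq C\Lambda$, so $\Pp(\Omega_3^c)\leq Ch^{1/2}$. Hence $\Omega_*:=\Omega_0\cap\dots\cap\Omega_3$ has probability tending to $1$.

On $\Omega_*$, the set of times defining $\Omega_0$ meets at least $n$ cells $[t_i,t_{i+1})$. For large $T$, each of these cells meets the selection conditions, by $\Omega_1$ and (\ref{A}). So $n$ indices are selected and $\int GA\geq c\Lambda$. Moreover, $X^\lambda\in I_4$ wherever $G\neq0$.

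\emph{Step 2: the law barely changes.} The path $X^\lambda$ solves (\ref{sde}) with the noise $B^\chi$, where $\chi:=\lambda G'+b(X)-b(X^\lambda)$. The support of $\chi$ has measure at most $n\tau$, and on $\Omega_1$,
\[
|\chi(u)-\chi(v)|\leq C\frac\alpha\tau\min\{1,(|u-v|/\tau)^{1/2}\}.
\]
Therefore $[\chi]^2\leq Cn\tau(\alpha/\tau)^2\tau^{1-2H}=CT^{-2\eta}$ on $\Omega_1$. By Lemma \ref{girsanov}, the total variation distance between the laws of $X^\lambda$ and $X$ tends to $0$, uniformly in $\lambda$.

\emph{Step 3: the numerator moves.} By (\ref{sko}), $N_T=\mathcal N(X)$ for a deterministic functional $\mathcal N$ of the path. Let $J^\lambda,A^\lambda,F^\lambda$ be computed from $X^\lambda$. We have $|\log(J^\lambda/J)(v,u)|\leq C\alpha(u-v)$, which tends to $0$ uniformly for $u-v\leq\log^2T$. On $\Omega_2$, larger values of $u-v$ contribute $o(1)$ to $A$, $A^\lambda$, $F$ and $F^\lambda$, uniformly. So, on $\Omega_*$ and for large $T$,
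\[
A/3\leq A^\lambda\leq3A\quad\text{and}\quad F^\lambda\leq3F\qquad\text{on }[1,T].
\]
Since $(u-v)^{2H-2}\leq(t-v)^{2H-2}$ for $v<t\leq u$,
\begin{align*}
|\partial_\lambda A^\lambda(u)|&\leq C\int_0^uJ^\lambda(v,u)(u-v)^{2H-2}\int_v^uG(t)dt\,dv\\
&\leq C\int_0^uG(t)A^\lambda(t)J^\lambda(t,u)dt.
\end{align*}
The endpoints of $X^\lambda$ do not depend on $\lambda$. Thus, on $\Omega_*$,
\begin{align*}
-\partial_\lambda\mathcal N(X^\lambda)&=\int_0^T\varphi''(X^\lambda)GA^\lambda du+\int_0^T\varphi'(X^\lambda)\big(b(x)G+\partial_\lambda A^\lambda\big)du\\
&\geq ch^{-3}\Lambda-Ch^{-2}\int GAF\ \geq\ (c-Ch^{1/2})h^{-3}\Lambda.
\end{align*}
Furthermore,
\[
h^{-3}\Lambda=T^{-\eta}rh^{-3}n^{1/2}\tau^{1+H}\geq cT^{-3\eta}r\sqrt s\,h^{-\theta}.
\]
So, on $\Omega_*$, the set of $\lambda\in[0,1]$ such that $|\mathcal N(X^\lambda)-y|\leq T^{-4\eta}r\sqrt s\,h^{-\theta}$ has measure at most $CT^{-\eta}$. Take expectations, and use Fubini's theorem and Step 2.
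\end{proof}

It remains to show that large weights do occur during visits to $I_1$.

\begin{lemma}\label{visits}
If $p>\overline\kappa$, then $\Pp(\Omega_0)\to1$ for $r=T^{1/p}$ and $s=1$. If $p>\kappa$, this holds along a deterministic sequence $T_n\to\infty$.
\end{lemma}

\begin{proof}
Choose $p_0<p$ larger than $\overline\kappa$ in the first case, and larger than $\kappa$ in the second. Choose $q>1$ and $\eta>0$ with $p_0q^6/p\leq1-3\eta$. We consider the values of $T$ for which $\pi(r^{q^3})\geq r^{-p_0q^3}$. They include all large $T$ in the first case, and an unbounded sequence in the second. By Lemma \ref{transfer},
\begin{equation}\label{lowtail}
\Pp(S_k>r^{q^2})\geq cr^{-p_0q^4}\qquad\text{for all }k\in\mathbb N.
\end{equation}
Put $\rho:=r^q$, $\ell:=\lceil\log^2T\rceil$ and $k_j:=j\lceil T^\eta\rceil$ for $1\leq j\leq T^{1-\eta}/4$. Define
\[
Y_j:=h^{-1}\mathrm{Leb}\{u\in[k_j,k_j+\ell]:X(u)\in I_1,\ J(k_j,u)\geq\rho\},
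\]
so that $0\leq Y_j\leq T^2$. At a time $u$ counted by $Y_j$, the values $v\in[k_j-1,k_j]$ alone give $A(u)\geq c\rho/\ell\geq r$. It therefore suffices to prove that $\sum_jY_j\to\infty$ in probability.

\emph{Step 1: first moment.} Let $u\geq k_j+2$ and $k:=\lfloor u\rfloor-1$. By Lemma \ref{quenched}.(1),
\[
h^{-1}\Pp(X(u)\in I_1|\F_k)\geq c\,\Pp(|X(u)|\leq R\,|\F_k)^q.
\]
The event $\{J(k_j,k)\geq e^{2L}\rho\}$ belongs to $\F_k$. It contains $\{J(k_j,u)\geq e^{4L}\rho\}$ and is contained in $\{J(k_j,u)\geq\rho\}$. Multiplying by its indicator and using Jensen's inequality,
\[
h^{-1}\Pp(X(u)\in I_1,\ J(k_j,u)\geq\rho)\geq c\,\Pp(|X(u)|\leq R,\ J(k_j,u)\geq e^{4L}\rho)^q.
\]
This also holds for $k_j\leq u<k_j+2$, where the right-hand side vanishes.

Now $\log J(k_j,\cdot)$ increases only when $|X|\leq R$, and at speed at most $L$. If $J(k_j,\cdot)$ reaches $e^{5L}\rho$ before time $k_j+\ell$, the event on the right thus holds during at least one unit of time in $[k_j,k_j+\ell]$. By (\ref{lowtail}) and (\ref{J1}), this has probability at least $cr^{-p_0q^4}-Ce^{-c\ell}$. Integrating in $u$, with Jensen's inequality again, we get for large $T$
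\begin{equation}\label{first}
\E Y_j\geq c\ell^{1-q}r^{-p_0q^5}\geq T^{3\eta-1},\qquad\text{hence}\qquad\sum_j\E Y_j\geq cT^{2\eta}.
\end{equation}

\emph{Step 2: second moment.} By Lemma \ref{local}, every moment of $Y_j/\ell$ is bounded. So
\begin{equation}\label{diag}
\E Y_j^2\leq T^\eta\E Y_j+O(T^{-10}).
\end{equation}
Let $\overline Y_j:=\E^Z_{k_j-\ell,x_0}Y_j$. This is a function of the increments of $Z$ on $W_j:=[k_j-\ell,k_j+\ell]$. By Lemma \ref{quenched}.(3) and (\ref{tails}),
\[
\|\E(Y_j|\F_{k_j-\ell})-\overline Y_j\|_1\leq CT^2e^{-c\ell}.
\]
For $i<j$, $Y_i$ is $\F_{k_j-\ell}$-measurable and $\overline Y_j$ is $\F_0$-measurable. Two successive conditionings give
\[
\E(Y_iY_j)=\E(\overline Y_i\overline Y_j)+O(T^{-10}),\qquad\E Y_j=\E\overline Y_j+O(T^{-10}).
\]

Let $\psi_i,\psi_j$ be step functions supported in $W_i,W_j$. They involve disjoint sets of variables $\xi_k$, so $\mathrm{cov}(Z(\psi_i),Z(\psi_j))=\sigma^2\langle\psi_i,\psi_j\rangle_\Hh$. A function $\chi\in C^1(W_i)$, extended linearly to zero over one unit on each side, satisfies $[\chi]\leq C\ell^{1/2}\|\chi\|_{C^1(W_i)}$. On $W_i\times W_j$, the kernel $|u-v|^{2H-2}$ and its derivatives up to order two are $O(T^{\eta(2H-2)})$. Applying (\ref{dual}) in each variable, and then Lemma \ref{split}, we get
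\[
|\mathrm{cov}(Z(\psi_i),Z(\psi_j))|\leq\varrho\,\|Z(\psi_i)\|_2\|Z(\psi_j)\|_2,\qquad\varrho:=C\ell T^{\eta(2H-2)}.
\]
For two Gaussian spaces whose correlations are bounded by $\varrho$, Nelson's hypercontractivity theorem (\cite{Jan}, Chapter 5) bounds the expectation of a product of functionals by the product of their $L^{1+\varrho}$ norms. Since $\overline Y_j\leq T^2\leq T^3\E\overline Y_j$,
\[
\E(\overline Y_i\overline Y_j)\leq\|\overline Y_i\|_{1+\varrho}\|\overline Y_j\|_{1+\varrho}\leq T^{6\varrho}\,\E\overline Y_i\,\E\overline Y_j.
\]
Here $T^{6\varrho}\to1$. With (\ref{first}) and (\ref{diag}), this gives $\mathrm{var}(\sum Y_j)=o((\sum\E Y_j)^2)$. Chebyshev's inequality concludes.
\end{proof}

We can now finish the proof. Apply (\ref{lln}) to $g=h^{-1}g_0((\cdot-x)/h)$, where $g_0$ is smooth, nonzero, and satisfies $0\leq g_0\leq\mathbf 1_{[z_0-d,z_0+d]}$. Since $f(x)>0$ and $A\geq c$ on $[1,\infty)$, we get $\Pp(\Omega_0)\to1$ for $r=c$ and $s=cT$, with $c$ small. Lemma \ref{anti} then shows that $T^{-1/p}h^\theta|N_T|\to\infty$ in probability for every $p>2$.

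If $p>\overline\kappa$, apply Lemma \ref{visits} with an exponent $p'\in(\overline\kappa,p)$, and Lemma \ref{anti} with $4\eta<1/p'-1/p$. The same limit follows. If $p>\kappa$, this argument applies along a sequence. In each case, (\ref{ratio}) gives the claim. \qed

\medskip\noindent\textbf{Remark.} For uniformly contractive drifts, the bound of \cite{HNZ} recalled in \cite{CM}, Theorem 2.9, implies $\|\int_0^T\varphi(X)\delta B\|_2\leq CT^H(\|\varphi\|_\infty+\|\varphi'\|_\infty)$. This inequality fails whenever $\kappa<1/H$. Indeed, take $h=1/\log T$ and $\kappa<p<1/H$. By (\ref{N}) and Lemmas \ref{anti} and \ref{visits}, the integral exceeds $T^{1/p}$ in absolute value with probability tending to $1$ along a sequence.

\subsection{Proof of Theorem \ref{bounds} for $\widehat b_{T,h,\varepsilon}$}
We have $D_\varepsilon(t)=\int_{x_0}^{x_0+\varepsilon}\partial_yX_y(t)dy>0$, so Lemma \ref{quenched}.(3) gives $\E D_\varepsilon(t)\leq C\varepsilon e^{-ct}$. For small $c_0>0$, the variable $Q:=\int_0^\infty e^{c_0t}D_\varepsilon(t)dt$ thus satisfies $\E Q\leq C\varepsilon$. By Taylor's formula, $|D_\varepsilon'/D_\varepsilon-b'(X)|\leq CD_\varepsilon$. Hence
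\[
\Big|\frac{D_\varepsilon(u)}{D_\varepsilon(v)}-J(v,u)\Big|\leq CQe^{CQ}e^{-c_0v}J(v,u).
\]
By (\ref{J1}), $\int_0^\infty\int_v^\infty e^{-c_0v}J(v,u)(u-v)^{2H-2}dudv$ has finite expectation. The two numerators therefore differ by $O_\Pp(\varepsilon h^{-2})$. Since $\varepsilon\leq h^2$,
\[
\widehat b_{T,h,\varepsilon}(x)-\widehat b_{T,h}(x)=O_\Pp(1/T).
\]
This is negligible in both parts of Theorem \ref{bounds}. \qed

\end{document}
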